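\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\dif{\,\mathrm{d}}
\def\mR{\mathbb R}
\def\mE{\mathbb E}
\def\mP{\mathbb P}
\def\sF{\mathscr F}
\def\cE{\mathcal E}
\def\cG{\mathcal G}
\def\cD{\mathcal D}
\def\cN{\mathcal N}

\title{\bf Periodic gauges and identification of initial paths for scalar mean-field delay equations with hidden common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a scalar linear mean-field stochastic delay equation with a deterministic input and with multiplicative common and idiosyncratic noises. We ask what the conditional law of the state at one time $T$, larger than the delay $\theta$, reveals about the initial path when the common noise is not observed. The delay coefficient and the two constant volatilities do not vanish. The initial paths are absolutely continuous before time $0$, are nonzero at $0$, and generate a source term that is nonzero almost everywhere on $[0,\theta]$. We prove that, outside one null set of common noise paths, two terminal conditional laws have the same moments if and only if the two state processes differ by a continuous positive $\theta$-periodic factor equal to $1$ at $T$. Consequently, the distributions of the terminal conditional law under two initial paths are either equivalent or mutually singular, with an explicit criterion and an explicit relative entropy. For a positive delay coefficient, a nonnegative input and positive $H^1$ paths, this gives two sharp answers. With neither input nor unconditional mean field, exactly two numbers attached to the initial path can be identified with certainty. With a positive unconditional mean field, or a positive input alone, the whole path can be identified if and only if $T\ge2\theta$.
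\end{abstract}

\noindent{\bf Keywords:} Initial path; Delay; Common noise; Conditional law; Identifiability.

\section{Introduction}

Let $\Omega^0$ be the space of continuous real paths on $[0,T]$ starting from $0$, with Wiener measure $\mP^0$. Its coordinate process $B^0$ is the common noise and generates the filtration $(\sF^0_t)$. The idiosyncratic noise $B^1$ is a real Brownian motion on a second space $(\Omega^1,\sF^1,\mP^1)$. We work on the product space, where $\mE$ is the expectation and $\mE^1$ is integration over $\Omega^1$. As in \cite{CD}, the conditional law of a random variable given the common noise is obtained by freezing $\omega\in\Omega^0$.

A delay equation starts from a path. In a recent study of mean-field delayed systems with common noise, Wu \cite{Wu} treats this path as a control variable and characterizes its optimal choice. The dynamics there contain both the expectation of the state and its conditional expectation given the common noise. This suggests an inverse question. An outside observer sees the cross-section of the population at the terminal time, but has not seen the common noise. Can the observer tell which initial path was chosen?

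We study this question for
\begin{align}\label{sys}
\begin{cases}
\dif x(t)=\big[F(t)x(t)+\bar F(t)\mE[x(t)]+\ddot F(t)\mE^{\sF^0_t}[x(t)]+\tilde F(t)x(t-\theta)+v(t)\big]\dif t\\
\qquad\qquad+Kx(t)\dif B^0(t)+\bar Kx(t)\dif B^1(t),\qquad t\in[0,T],\\
x(t)=\nu(t),\qquad t\in[-\theta,0],
\end{cases}
\end{align}
where $\nu$ and $v$ are deterministic. This is the first controlled equation of \cite{Wu} in dimension one, decoupled from the second state, with deterministic process controls absorbed into $v$ and with purely multiplicative noise. Let $\mu(\nu,\omega)$ be the conditional law of $x(T)$ given $B^0=\omega$. We call it the \emph{snapshot}. It is a random probability measure, and we denote its distribution by $\Pi_\nu$.

\medskip
\noindent{\bf Problem (ID).} Determine when $\mu(\nu,\omega)=\mu(\nu',\omega')$, and when $\Pi_\nu$ and $\Pi_{\nu'}$ are mutually singular, so that one snapshot distinguishes $\nu$ from $\nu'$ with certainty.
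\medskip

The delay creates an obstruction. Multiplication by a positive $\theta$-periodic function $P$ commutes with the delay, and the extra drift that it produces can be absorbed into the common noise. If $P(T)=1$, the terminal state does not change. We call such a function a gauge. Our main result is that, under a nondegeneracy condition, there is no other obstruction.

The closest earlier results are of three kinds. Firstly, Scheutzow \cite{Sch} showed that, for certain equations with delay in the diffusion coefficient, the initial path can be reconstructed from a later segment of one trajectory; see also Hairer, Mattingly and Scheutzow \cite{HMS}. That argument reads the past from the local fluctuations of the segment. It is not available here, since we observe only one time and the diffusion coefficients contain no delay. For delay in the drift and additive noise, the known results, such as the eventual strong Feller property \cite{ERS}, point towards loss of the initial path. Secondly, Guan et al.\ \cite{Guan} identify coefficients of linear equations without delay from marginals at several times, and Boussard et al.\ \cite{BDS} identify delayed drifts from trajectories. In Problem (ID) there is a single marginal, and the unknowns are two paths. Thirdly, the solution of \eqref{sys} is built from exponential functionals of Brownian motion \cite{MY}. Behme and Lindner \cite{BL} give conditions under which the law of an infinite-horizon exponential functional determines the law of one of its driving L\'evy processes. Their method uses stationarity, which is lost once the common noise is frozen. We know of no published result on Problem (ID).

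Assume $T>\theta$, $K\bar K\ne0$, and that the other coefficients are Lipschitz, with $\tilde F$ nowhere zero. Assume also that the initial paths satisfy the regularity and nondegeneracy conditions of Assumption 2 below. Our contributions are the following.
\begin{itemize}
\item For common noise paths outside one null set, two snapshots have the same moments if and only if the two state processes differ by a gauge (Theorem \ref{main}). Thus equality of the moments forces equality of the terminal states, individual by individual. No coefficient is required to be small, and $T/\theta$ may be arbitrarily large.
\item The distributions $\Pi_\nu$ and $\Pi_{\nu'}$ are equivalent if $\nu$ and $\nu'$ are related by a gauge $P$ of class $H^1$, and are mutually singular otherwise. In the first case their relative entropy is $(2K^2)^{-1}\int_0^T(\dot P/P)^2\dif t$ (Theorem \ref{dich}).
\item Let $\tilde F>0$, $v\ge0$, and let the initial paths be positive and of class $H^1$. If $\bar F=v=0$, a snapshot identifies with certainty exactly two numbers: $\nu(0)/\nu(-\theta)$, and the value of $\nu$ at the point congruent to $T$ modulo $\theta$ (Theorem \ref{two}). If $\bar F>0$, or if $\bar F=0$ and $v>0$, it identifies the whole path if and only if $T\ge2\theta$ (Theorem \ref{thr}).
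\end{itemize}
So the two mean fields of \cite{Wu} play different roles. The conditional one respects the gauge symmetry, and the unconditional one breaks it.

The proof regards the normalized moments as values of the Laplace transform of a generalized function on $[0,\infty)$. This device, and its use on the first delay interval, are modelled on Simon's $A$-function in inverse spectral theory \cite{Simon}. The main difficulty lies beyond that interval, because delayed feedback at any time up to $T$ affects the moments at the same exponential order. We overcome it by using the roughness of the common noise. Along suitable high frequencies its Fourier integrals approximate prescribed functions, much as in Voronin's universality theorem \cite{Vor}. This isolates a sequence of cumulants, which we invert one delay interval at a time.

The nondegeneracy condition cannot simply be dropped (Example \ref{rev}). We do not treat vector states, merely square integrable initial paths, or the case $\nu(0)=0$.

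\section{Notations}

A prime always marks an object belonging to a second pair $(\nu',\omega')$. Derivatives are written $\dot g$ or $g^{(k)}$, while $\ddot F$ is just the name of a coefficient, as in \cite{Wu}. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

\begin{itemize}
\item[1)] For complex $z$ we write $z=\sigma+i\tau$ and $\langle\tau\rangle=1+|\tau|$. Put $\pi_k(z)=\prod_{j=0}^{k-1}(1-j/z)$, so that $\binom zk=z^k\pi_k(z)/k!$. If $\sigma\ge k$, then $|\pi_k(z)|\le1$ and $|\pi_k(z)-1|\le k^2/|z|$.

\item[2)] $\cG$ is the Gevrey class of complex $\psi\in C_c^\infty(\mR)$ such that $\sup|\psi^{(k)}|\le C^{k+1}k!^{3/2}$ for some $C$ and all $k$.

\item[3)] For a compactly supported distribution $A$, put $\hat A(z)=\langle A,e^{-z\,\cdot}\rangle$. Let $\psi$ be smooth and let $e^{\sigma\alpha}\psi(\alpha)$ be a Schwartz function. Fourier inversion gives
\begin{equation}\label{inv}
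\langle A,\psi\rangle=\frac1{2\pi}\int_\mR\hat A(\sigma+i\eta)\check\psi(\sigma+i\eta)\dif\eta,\qquad
\check\psi(w):=\int_\mR\psi(\alpha)e^{w\alpha}\dif\alpha .
\end{equation}

\item[4)] $W$ is an auxiliary Brownian motion on $[0,\infty)$, whose expectation is also written $\mE$, and $\cE_s=e^{W_s-s/2}$. Thus $\|\cE_s\|_q=e^{(q-1)s/2}$.

\item[5)] For continuous $g$ on $[0,\theta]$, we define $\int_0^se^{-i\tau r}\dif g(r)$ by parts and denote it by
\[
\cD_\tau g(s):=g(s)e^{-i\tau s}-g(0)+i\tau\int_0^sg(r)e^{-i\tau r}\dif r .
\]
\end{itemize}

\section{Assumptions}

\noindent{\bf Assumption 1.} $T>\theta>0$. The numbers $K$ and $\bar K$ are nonzero. The functions $F,\bar F,\ddot F,\tilde F,v$ are real and Lipschitz on $[0,T]$, and $\tilde F$ has no zeros.
\medskip

The mean $m(t)=\mE[x(t)]$ solves the deterministic equation
\begin{equation}\label{mean}
\dot m=(F+\bar F+\ddot F)m+\tilde F\,m(\cdot-\theta)+v,\qquad m=\nu\ \text{ on }[-\theta,0].
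\end{equation}
We collect the deterministic part of the drift into the \emph{source}
\begin{equation}\label{source}
S(t):=\tilde F(t)\nu(t-\theta)1_{\{t<\theta\}}+\bar F(t)m(t)+v(t),\qquad t\in[0,T].
\end{equation}

\noindent{\bf Assumption 2.} On $[-\theta,0)$, the path $\nu$ agrees with an absolutely continuous function on $[-\theta,0]$. Moreover, $\nu(0)\neq0$, and $S\ne0$ almost everywhere on $[0,\theta]$.
\medskip

Paths satisfying Assumption 2 are called \emph{admissible}. They may jump at $0$.

Since we compare different values of $\omega$, we fix a version of the solution by variation of constants, a standard device for delay equations (see, e.g., \cite{CS}). Put
\[
\Psi(t)=\exp\Big(\int_0^tF\dif s+K\omega(t)-\tfrac12K^2t\Big),\qquad L(t)=\exp\big(\bar KB^1(t)-\tfrac12\bar K^2t\big).
\]
By It\^o's formula, \eqref{sys} is equivalent to
\begin{equation}\label{voc}
x(t)=\Psi(t)L(t)\Big[\nu(0)+\int_0^t\frac{S(s)+\ddot F(s)\bar x(s)+\tilde F(s)x(s-\theta)1_{\{s\ge\theta\}}}{\Psi(s)L(s)}\dif s\Big],
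\end{equation}
where $\bar x=\mE^1[x]$. Since $L(t)/L(s)$ has mean one and is independent of the past at time $s$,
\begin{equation}\label{cmean}
\bar x(t)=\Psi(t)\Big[\nu(0)+\int_0^t\frac{S(s)+\ddot F(s)\bar x(s)+\tilde F(s)\bar x(s-\theta)1_{\{s\ge\theta\}}}{\Psi(s)}\dif s\Big].
\end{equation}
For every $\omega\in\Omega^0$, the Volterra equation \eqref{cmean} has a unique solution, and \eqref{voc} then determines $x$ in steps of length $\theta$. This process on $\Omega^1$, denoted by $x_{\nu,\omega}$, depends continuously on $\omega$. We define $\mu(\nu,\omega)$ as the law of $x_{\nu,\omega}(T)$. It is weakly continuous in $\omega$ and has moments of all orders.

\begin{defn}
A \emph{gauge} is a continuous $\theta$-periodic function $P:\mR\to(0,\infty)$ with $P(T)=1$. It \emph{carries $\nu$ to $\nu'$} if
\[
\nu'(0)=P(0)\nu(0)\qquad\text{and}\qquad S'=PS\ \text{ on }[0,T].
\]
The associated shift of the common noise is $h_P(t):=K^{-1}\log(P(t)/P(0))$.
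\end{defn}

At most one gauge carries an admissible $\nu$ to $\nu'$, because $P=S'/S$ almost everywhere on $[0,\theta]$.

The letter $C$ denotes constants that may depend on the coefficients, on the pairs $(\nu,\omega)$ and $(\nu',\omega')$, and on objects fixed in the proof at hand. They never depend on moment orders, summation indices or complex variables.

\section{Rigidity of the terminal conditional law}

Assumption 1 holds throughout. In the proofs of this section we take $\bar K=1$. This is achieved by the time change $t\mapsto\bar K^2t$ and, if necessary, a change of sign of $B^1$. Neither operation affects Theorem \ref{main}.

\subsection{Prior estimates}

Fix an admissible $\nu$ and $\omega\in\Omega^0$. We shall show that the snapshot determines the \emph{reduced data}
\begin{equation}\label{data}
c=\nu(0)\Psi(T),\qquad f(s)=e^s\frac{S(s)+\ddot F(s)\bar x(s)}{\nu(0)\Psi(s)},\qquad a(s)=e^\theta\tilde F(s+\theta)\frac{\Psi(s)}{\Psi(s+\theta)} .
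\end{equation}
Here $f$ is bounded on $[0,T]$, and $a$ is continuous and has no zeros on $[0,T-\theta]$. Put $Q_0=1$ and
\[
Q_j(r)=\int\prod_{i=1}^ja(s_i)\frac{\cE_{s_i+\theta}}{\cE_{s_i}}\dif s_1\cdots\dif s_j,\qquad j\ge1,
\]
where the integral is over $r\le s_1$, $s_i+\theta\le s_{i+1}$ and $s_j\le T-\theta$. Write $Q=Q_1(0)$. Define the finite sums
\begin{equation}\label{J}
J_z=\sum_{j\ge1}e^{-j\theta z}Q_j(0)+\sum_{j\ge0}e^{-j\theta z}\int_0^Te^{-zr}f(r)\cE_rQ_j(r)\dif r ,
\end{equation}
and let $J^+_z$ be the same expression with $|f|$ and $|a|$ in place of $f$ and $a$.

Then $J_z=\int e^{-z\alpha}\varrho(\mathrm d\alpha)$ for a random signed measure $\varrho$ on $[0,T]$. Its total variation is at most $J_0^+$, which has all moments. We split
\[
J_z=I_z+R_z,\qquad I_z=\int_0^\theta e^{-zr}f(r)\cE_r\dif r,
\]
and put $U_z=zI_z$ and $u_z=\mE[U_z]=z\int_0^\theta e^{-zr}f(r)\dif r$. The remainder $R_z$ is the Laplace transform of a measure on $[\theta,T]$, which consists of the atoms $Q_j(0)$ at $j\theta$ and an absolutely continuous part. In particular, $|R_z|\le e^{-\theta\sigma}J_0^+$ for $\sigma\ge0$.

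\begin{lem}\label{prior}
Let $M_p=\mE[(1+J_p)^p]$. For all integers $p\ge1$,
\begin{equation}\label{mom}
\mE^1[x_{\nu,\omega}(T)^p]=e^{p(p-1)T/2}c^pM_p,\qquad\|J_p^+\|_{3p/2}\le C/p .
\end{equation}
For large $p$, both $M_p$ and $\mE[(1+I_p)^p]$ lie between two positive constants.
\end{lem}

\begin{proof}
Under the probability measure $e^{-p(p-1)T/2}L(T)^p\,\mP^1$, the process $W_s=ps-B^1(s)$ is a Brownian motion on $[0,T]$, and $1/L(s)=e^{-(p-1)s}\cE_s$. By \eqref{voc}, $Y=x/(\nu(0)\Psi L)$ solves
\[
Y(t)=1+\int_0^te^{-ps}f(s)\cE_s\dif s+e^{-p\theta}\int_0^{(t-\theta)^+}a(s)\frac{\cE_{s+\theta}}{\cE_s}Y(s)\dif s .
\]
Iteration gives $Y(T)=1+J_p$, and the first formula follows.

In each integrand of \eqref{J}, the exponential factors belong to nonoverlapping intervals and are independent. Since $e^{-ps}\|\cE_s\|_{3p/2}\le e^{-ps/4}$, Minkowski's inequality gives $\|J_p^+\|_{3p/2}\le C/p+Ce^{-p\theta/4}\le C/p$.

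Finally, $M_p=\sum_{k\le p}\pi_k(p)\mE[(pJ_p)^k]/k!$, and the $k$-th term is bounded by $C^k/k!$. For fixed $k$,
\[
\|pJ_p-u_p\|_k\le p\|R_p\|_k+p\int_0^\theta e^{-ps}|f(s)|\,\|\cE_s-1\|_k\dif s\to0 .
\]
The numbers $u_p$ are real and bounded, so $M_p=e^{u_p}+o(1)$. The same argument applies to $I_p$.
\end{proof}

Let $\gamma_k=\mE[\varrho^{*k}]$, a finite signed measure on $[0,kT]$. Define the distribution $A_k$ by
\[
\langle A_k,\psi\rangle=\int\binom{-\partial_\alpha}{k}\psi(\alpha)\,\gamma_k(\mathrm d\alpha),\qquad\text{so that}\qquad\hat A_k(z)=\binom zk\mE[J_z^k].
\]
Splitting $\varrho$ as above gives $A_k=\sum_{l+n=k}A_{l,n}$, where
\begin{equation}\label{Aln}
\hat A_{l,n}(z)=\frac{\pi_{l+n}(z)\,z^n}{l!\,n!}\,\mE[U_z^lR_z^n],\qquad\operatorname{supp}A_{l,n}\subset[n\theta,\infty).
\end{equation}
The objects belonging to $(\nu',\omega')$ are built from the same $W$.

\begin{lem}\label{test}
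If $\mu(\nu,\omega)$ and $\mu(\nu',\omega')$ have the same moments, then $c=c'$, $M_p=M_p'$ for all $p$, and
\begin{equation}\label{AA}
\sum_{k\ge1}\langle A_k-A'_k,\psi\rangle=0\qquad\text{for all }\psi\in\cG .
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{prior}, $(c'/c)^p$ lies between two positive constants for large $p$. Hence $c=c'$, and then $M_p=M_p'$ for all $p$.

For $\phi\in C^\infty[0,1]$ and $\psi(\alpha)=\phi(e^{-\alpha})$ we have $\binom{-\partial_\alpha}{k}\psi=e^{-k\alpha}\phi^{(k)}(e^{-\alpha})/k!$. Therefore
\begin{equation}\label{gev}
|\langle A_k,\psi\rangle|\le\frac{\mE[(J_k^+)^k]}{k!}\sup_{[0,1]}|\phi^{(k)}|\le\frac{C^k}{k!^2}\sup_{[0,1]}|\phi^{(k)}| .
\end{equation}
For $\phi(y)=y^p$, the sum $\sum_{k\ge1}\langle A_k,\psi\rangle$ equals $M_p-1$. So \eqref{AA} holds whenever $\phi$ is a polynomial.

If $\psi\in\cG$, then $\phi(y)=\psi(-\log y)$ vanishes near $0$ and satisfies $\sup|\phi^{(k)}|\le C^{k+1}k!^{3/2}$. Apply \eqref{AA} to the Bernstein polynomials of $\phi$. By Lemma \ref{appgev} and \eqref{gev}, we may pass to the limit by dominated convergence in $k$.
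\end{proof}

\subsection{High frequencies of the common noise}

Let $G=1/\Psi$. On $[0,\theta)$ we have
\begin{equation}\label{fG}
f=\varphi G+\beta,\qquad\varphi(s)=\frac{e^sS(s)}{\nu(0)},\qquad\beta(s)=\frac{e^s\ddot F(s)\bar x(s)}{\nu(0)\Psi(s)} .
\end{equation}
Whenever we work on $[0,\theta]$, these functions are extended to $\theta$ by continuity. By Assumption 2 and \eqref{cmean}, $\varphi$ and $\beta$ are absolutely continuous, and $\varphi\ne0$ almost everywhere.

\begin{lem}\label{noise}
There is a Borel set $\Omega^*\subset\Omega^0$ with $\mP^0(\Omega^*)=1$ such that the following holds for every $\omega\in\Omega^*$ and every admissible $\nu$.
\begin{itemize}
\item[(a)] $|\cD_\tau f(s)|\le C(1+s\log\langle\tau\rangle)$ for all $s\in[0,\theta]$ and $\tau\in\mR$.
\item[(b)] For each rational $\lambda$, there is a sequence of $\tau\in\frac{2\pi}\theta\mathbb N$ tending to infinity along which $\cD_\tau f(s)\to\lambda\int_0^s\varphi(r)\dif r$ uniformly on $[0,\theta]$.
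\end{itemize}
\end{lem}

\begin{proof}
Integration by parts in \eqref{fG} gives
\[
\cD_\tau f(s)=\varphi(s)\cD_\tau G(s)-\int_0^s\dot\varphi\,\cD_\tau G\dif r+\int_0^se^{-i\tau r}(G\dot\varphi+\dot\beta)\dif r .
\]
The last term is bounded, and it tends to $0$ uniformly in $s$ by the Riemann--Lebesgue lemma. It therefore suffices to prove (a) and (b) with $G$ in place of $f$ and $1$ in place of $\varphi$. These statements do not involve $\nu$. For each $\tau$, almost surely,
\begin{equation}\label{DG}
\cD_\tau G(s)=-K\int_0^se^{-i\tau r}G\dif B^0+\int_0^se^{-i\tau r}(K^2-F)G\dif r .
\end{equation}

(a) For an integer $j\ge2$, let $X$ be one of the four martingales $\pm\int\cos(jr)G\dif B^0$ and $\pm\int\sin(jr)G\dif B^0$. The exponential supermartingale inequality gives
\[
\mP^0\Big(X(s)\ge2+\tfrac12(\log j)\,s\sup_{[0,\theta]}G^2\ \text{ for some }s\le\theta\Big)\le j^{-2}.
\]
The Borel--Cantelli lemma and complex conjugation yield (a) for integer $\tau$. For $\tau=j+\delta$ with $0\le\delta<1$, integrate $\cD_\tau G(s)=\int_0^se^{-i\delta r}\dif(\cD_jG)(r)$ by parts.

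(b) Fix $\lambda$, $\varepsilon>0$ and $n$. Let $\Gamma$ be the event that $\sup_s|\cD_\tau G(s)-\lambda s|\ge\varepsilon$ for all $\tau\in\frac{2\pi}\theta\mathbb N$ with $\tau\ge n$. Suppose that $\mP^0(\Gamma)>0$. By \eqref{DG} and Lemma \ref{stable}, conditionally on $\Gamma$, the process $\cD_\tau G$ converges in law to $-K\int_0^\cdot G\dif\mathsf B$, where $\mathsf B$ is an independent complex Brownian motion. By the portmanteau theorem, this limit is almost surely at distance at least $\varepsilon$ from the path $s\mapsto\lambda s$.

However, given $B^0$, the limit is a complex Brownian motion run with a continuous, strictly increasing clock. It therefore charges every neighbourhood of that path, a contradiction. So $\mP^0(\Gamma)=0$. Taking the union over rational $\lambda,\varepsilon$ and integers $n$ proves (b).
\end{proof}

We shall use this lemma through the function
\begin{equation}\label{Phi}
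\Phi_\tau(s):=i\tau\int_0^sf(r)e^{-i\tau r}\dif r=f(0)-f(s)e^{-i\tau s}+\cD_\tau f(s),\qquad s\in[0,\theta].
\end{equation}
The next four lemmas are proved under the following hypothesis.

\medskip
\noindent{\bf (H)} The paths $\nu,\nu'$ are admissible, $\omega,\omega'\in\Omega^*$, and $\mu(\nu,\omega)$ and $\mu(\nu',\omega')$ have the same moments.

\subsection{The first delay interval}

\begin{lem}\label{first}
Under (H), $f=f'$ on $[0,\theta]$.
\end{lem}

\begin{proof}
{\bf Step 1: bounds on $A_{l,0}$.} Let $\sigma\ge4$ and $\Lambda=1+\sigma^{-1}\log\langle\tau\rangle$. Lemma \ref{noise}(a) gives $|\Phi_\tau(s)|\le C\Lambda e^{\sigma s/2}$. After an integration by parts, it follows that
\[
Z(s):=z\int_s^\theta f(r)e^{-zr}\dif r=\sigma\int_s^\theta f(r)e^{-zr}\dif r+\int_s^\theta e^{-\sigma r}\dif\Phi_\tau(r)
\]
satisfies $|Z(s)|\le C\Lambda e^{-\sigma s/2}$. We have $u_z=Z(0)$ and $U_z=u_z+\int_0^\theta Z(s)\cE_s\dif W_s$. By Lemma \ref{bdg},
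\begin{equation}\label{U}
|u_z|\le C\Lambda,\qquad\|U_z-u_z\|_q\le C\Lambda\sqrt{q/\sigma}\qquad(2\le q\le\sigma/2).
\end{equation}
On the line $\sigma=4l$, with $l\ge1$, this gives $|\hat A_{l,0}(z)|\le C^l\Lambda^l/l!\le C^l\langle\tau\rangle^{1/4}/l!$. We apply \eqref{inv} on this line and integrate by parts twice in $\check\psi$ to obtain
\begin{equation}\label{order2}
|\langle A_{l,0},\psi\rangle|\le\frac{C^l}{l!}\int_\mR|\psi^{(2)}(\alpha)|e^{4l\alpha}\dif\alpha
\end{equation}
whenever $e^{4l\alpha}\psi(\alpha)$ is a Schwartz function. The same bounds hold for the primed objects.

\smallskip
{\bf Step 2: truncation.} Let $g=(f-f')1_{[0,\theta]}$, and suppose that $t_0:=\inf\operatorname{supp}g<\theta$. Choose $\varepsilon>0$ with $b:=t_0+3\varepsilon<\theta$. Choose $\chi\in\cG$ supported in $(-1,\theta)$ and equal to $1$ near $[0,b]$. Put $D_l=A_{l,0}-A'_{l,0}$. By \eqref{Aln} and \eqref{AA}, $\sum_{l\ge1}\langle D_l,\chi e^{-z\,\cdot}\rangle=0$. Hence
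\[
\Sigma(z):=\sum_{1\le l\le\sigma/8}\hat D_l(z)=\sum_{1\le l\le\sigma/8}\big\langle D_l,1_{(0,\infty)}(1-\chi)e^{-z\,\cdot}\big\rangle-\sum_{l>\sigma/8}\langle D_l,\chi e^{-z\,\cdot}\rangle .
\]
By \eqref{order2}, the first sum on the right is at most $C|z|^2e^{-b\sigma}$ in modulus. The second is at most $|z|^2e^\sigma\sum_{l>\sigma/8}C^l/l!\le C|z|^2e^{-b\sigma}$. Thus
\begin{equation}\label{Sigma}
|\Sigma(z)|\le Ce^{-(t_0+\varepsilon)\sigma}\qquad\text{for }|\tau|\le e^{\varepsilon\sigma}.
\end{equation}

\smallskip
{\bf Step 3: linearization.} Let $|\tau|\le e^{\varepsilon\sigma}$, so that $\Lambda\le C$, and drop the subscript $z$. Put
\[
X_l=\sum_{j=0}^{l-1}U^j(U')^{l-1-j},\qquad\xi_l=\sum_{j=0}^{l-1}u^j(u')^{l-1-j}.
\]
For $l\le\sigma/8$, telescoping, H\"older's inequality and \eqref{U} with $q=2l$ give $|\xi_l|\le C^l$ and $\|X_l-\xi_l\|_2\le C^l\sigma^{-1/2}$. Moreover,
\[
\mE[U^l-(U')^l]=(u-u')\xi_l+\mE[(U-U')(X_l-\xi_l)].
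\]
We multiply by $\pi_l(z)/l!$ and sum over $1\le l\le\sigma/8$. Using $|\pi_l(z)-1|\le l^2/\sigma$ and $|u-u'|\le\|U-U'\|_2$, we get
\[
\Sigma(z)=e^u-e^{u'}+O\big(\sigma^{-1/2}\|U-U'\|_2\big).
\]
By \eqref{U} and \eqref{Sigma}, for large $\sigma$ we have $|e^{u-u'}-1|\le1/2$ on the whole segment $|\tau|\le e^{\varepsilon\sigma}$. The function $u-u'$ is continuous in $\tau$ and real at $\tau=0$, so it is the principal logarithm of $e^{u-u'}$. Hence $|u-u'|\le C|e^u-e^{u'}|$. Since $u-u'=z\hat g(z)$,
\begin{equation}\label{lin}
|\hat g(z)|\le Ce^{-(t_0+\varepsilon)\sigma}+C\sigma^{-1/2}\|I_z-I_z'\|_2\qquad\text{for }|\tau|\le e^{\varepsilon\sigma}.
\end{equation}

\smallskip
{\bf Step 4: absorption.} Let $N_\sigma=\sup_{\tau\in\mR}\langle\tau\rangle^{-1/4}|\hat g(\sigma+i\tau)|<\infty$, and put $g_z(s)=\int_s^\theta g(r)e^{-zr}\dif r$. It\^o's isometry gives
\[
\|I_z-I'_z\|_2^2=|\hat g(z)|^2+\int_0^\theta|g_z(s)|^2e^s\dif s .
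\]
Also, $\int_0^\theta g_z(s)e^{-i\eta s}\dif s=(\hat g(z)-\hat g(z+i\eta))/(i\eta)$. Parseval's identity with the frequencies $\eta\in\frac{2\pi}\theta(\mathbb Z+\frac12)$, together with $\langle\tau+\eta\rangle\le\langle\tau\rangle\langle\eta\rangle$, yields $\|I_z-I_z'\|_2\le C\langle\tau\rangle^{1/4}N_\sigma$.

We insert this into \eqref{lin}. For $|\tau|>e^{\varepsilon\sigma}$ we use instead the trivial bound $|\hat g(z)|\le Ce^{-t_0\sigma}$. Altogether,
\[
N_\sigma\le Ce^{-(t_0+\varepsilon/4)\sigma}+C\sigma^{-1/2}N_\sigma .
\]
So $\hat g(\sigma)=O(e^{-(t_0+\varepsilon/4)\sigma})$. By Lemma \ref{bm}, $g=0$ on $[0,t_0+\varepsilon/4]$, contrary to the definition of $t_0$.
\end{proof}

\subsection{Method of probing}

We now turn to the delayed feedback. By \eqref{Aln}, each factor $R_z$ brings one power of $z$ and shifts the support by at least $\theta$. On the interval $(N\theta,(N+1)\theta)$, the terms with exactly $N$ such factors therefore dominate at high frequency. Lemma \ref{noise}(b) lets us separate them.

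\begin{lem}\label{probe}
Under (H), $\mE[Q^N\cE_r]=\mE[(Q')^N\cE_r]$ for all integers $N\ge1$ and all $r\in[0,\theta]$.
\end{lem}

\begin{proof}
Fix $N$, a rational $\lambda$, and $\chi\in\cG$ supported in $(N\theta,(N+1)\theta)$. Let $\tau\to\infty$, with $\tau\ge1$, along the sequence of Lemma \ref{noise}(b). By \eqref{Phi}, $\Phi_\tau$ is uniformly bounded along this sequence. Put $\sigma_l=4(l+N)$. By \eqref{inv} and \eqref{Aln},
\begin{equation}\label{T}
\mathcal T_\tau:=(i\tau)^{-N}\sum_{k\ge1}\langle A_k,\chi e^{-i\tau\,\cdot}\rangle=\sum_{n=0}^N\sum_{l\ge0}\frac1{2\pi}\int_\mR\frac{\hat A_{l,n}(w+i\tau)}{(i\tau)^N}\check\chi(w)\dif\eta ,
\end{equation}
where $w=\sigma_l+i\eta$ in the $l$-th term.

\smallskip
{\bf Step 1: domination.} Let $H_s=e^{-ws}\cE_s$, so that $\mathrm dH=-wH\dif s+H\dif W$. Then
\begin{equation}\label{UH}
U_{w+i\tau}=wI_{w+i\tau}+\int_0^\theta H\dif\Phi_\tau=wI_{w+i\tau}+H_\theta\Phi_\tau(\theta)-\int_0^\theta\Phi_\tau\dif H .
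\end{equation}
For $l\ge1$ we have $\|H_s\|_{2l}\le e^{-\sigma_ls/2}$. Lemma \ref{bdg} then gives $\|U_{w+i\tau}\|_{2l}\le C|w|/\sigma_l$. Since $|R_{w+i\tau}|\le J_0^+$ and $|w+i\tau|\le2|w|\tau$, we obtain for $l\ge0$ and $n\le N$
\[
\tau^{-N}|\hat A_{l,n}(w+i\tau)|\le\tau^{n-N}\,\frac{C^{l+1}|w|^{l+N}}{l!\,\sigma_l^{\,l}} .
\]
Integrating by parts $l+N+2$ times in the definition of $\check\chi$ gives
\[
\int_\mR|w|^{l+N}|\check\chi(w)|\dif\eta\le C^{l+1}(l+N+2)!^{3/2}e^{\sigma_l(N+1)\theta}\le C^{l+1}l!^{3/2}.
\]
As $\sigma_l^{\,l}\ge l!$, the terms of \eqref{T} have a majorant that is independent of $\tau$, integrable in $\eta$ and summable in $l$. We may therefore pass to the limit for fixed $l$ and $w$, and the terms with $n<N$ disappear.

\smallskip
{\bf Step 2: the limit.} We use $e^{-i\tau\theta}=1$ and the Riemann--Lebesgue lemma. In every $L^q$ with $q<\infty$,
\[
R_{w+i\tau}\to R^0_w:=\sum_{j\ge1}e^{-j\theta w}Q_j(0).
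\]
Inserting \eqref{Phi} into \eqref{UH}, we get in the same sense $U_{w+i\tau}=V_w+\Xi_\tau+o(1)$, where
\[
V_w=f(0)-f(\theta)e^{-w\theta}\cE_\theta+\lambda\int_0^\theta e^{-wr}\varphi(r)\cE_r\dif r,\qquad\Xi_\tau=\int_0^\theta e^{-i\tau s}f(s)H_s\dif W_s .
\]
The variables $\Xi_\tau$ are bounded in every $L^q$. By Lemma \ref{stable} they converge stably to a variable whose conditional law given $W$ is rotation invariant. Hence $\mE[\Xi_\tau^jX]\to0$ for every $j\ge1$ and every square integrable functional $X$ of $W$. Consequently,
\begin{equation}\label{lim}
\lim\mathcal T_\tau=\frac1{N!}\sum_{l\ge0}\frac1{l!}\,\frac1{2\pi}\int_\mR\mE[V_w^l(R_w^0)^N]\,\check\chi(w)\dif\eta .
\end{equation}

\smallskip
{\bf Step 3: the coefficient of $\lambda$.} The function $\mE[V_w^l(R^0_w)^N]$ is the Laplace transform of a compactly supported measure. By \eqref{inv}, formula \eqref{lim} pairs this measure with $\chi$. Any term containing $f(\theta)e^{-w\theta}\cE_\theta$, or $Q_j(0)$ with $j\ge2$, is supported in $[(N+1)\theta,\infty)$ and contributes nothing. Therefore
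\[
\lim\mathcal T_\tau=\frac{e^{f(0)}}{N!}\sum_{j\ge0}\frac{\lambda^j}{j!}b_j,\qquad
b_j=\int_{[0,\theta]^j}\chi\Big(N\theta+\sum_{i=1}^jr_i\Big)\mE\Big[Q^N\prod_{i=1}^j\varphi(r_i)\cE_{r_i}\Big]\dif r .
\]
To justify the rearrangement, note that $\sum r_i<\theta$ on the support of the integrand. There, $\|\prod\cE_{r_i}\|_2\le\prod\|\cE_{r_i}\|_{2j}\le e^{j\theta}$, so $|b_j|\le C^{j+1}$.

By Lemma \ref{first}, $f'=f$ on $[0,\theta]$. Hence the same computation applies to the primed system, with the same sequence and the same function $\varphi$, and with $Q'$ in place of $Q$. By \eqref{AA}, $\mathcal T_\tau=\mathcal T'_\tau$. The two entire functions of $\lambda$ thus agree on the rationals, and so $b_1=b_1'$. This means that
\[
\int_0^\theta\chi(N\theta+r)\varphi(r)\,\mE\big[(Q^N-(Q')^N)\cE_r\big]\dif r=0 .
\]
Since $\chi$ is arbitrary and $\varphi\ne0$ almost everywhere, the lemma follows by continuity in $r$.
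\end{proof}

Although $r$ ranges only over the first delay interval, these identities determine $a$ on its whole domain. The $N$-th cumulant reaches the $N$-th interval through a chain of overlaps.

\begin{lem}\label{chain}
Under (H), $a=a'$ on $[0,T-\theta]$.
\end{lem}

\begin{proof}
Extend $a$ and $a'$ by zero beyond $T-\theta$. Let $\kappa_N(r)$ be the joint cumulant of $\cE_r$ and $N$ copies of $Q$. It is a universal polynomial in the quantities $\mE[Q^j]$ and $\mE[Q^j\cE_r]$, $j\le N$. By Lemma \ref{probe}, used also at $r=0$, we have $\kappa_N=\kappa_N'$ on $[0,\theta]$.

For an interval $\Delta=[s,t]$, write $\cE(\Delta)=\cE_t/\cE_s$. For any finite family of intervals,
\[
\mE\Big[\prod_i\cE(\Delta_i)\Big]=\prod_{i<j}(1+\zeta_{ij}),\qquad\zeta_{ij}=e^{|\Delta_i\cap\Delta_j|}-1 .
\]
Expand the product as a sum over graphs and group each graph into its components, as in Mayer's expansion. This shows that the joint cumulant of the $\cE(\Delta_i)$ is the sum of $\prod_{ij\in\mathsf g}\zeta_{ij}$ over the connected graphs $\mathsf g$ on the index set. With $\Delta_0=[0,r]$ and $\Delta_i=[s_i,s_i+\theta]$, multilinearity gives
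\[
\kappa_N(r)=N!\int_{0<s_1<\dots<s_N}\prod_{i=1}^Na(s_i)\sum_{\mathsf g\text{ connected}}\ \prod_{ij\in\mathsf g}\zeta_{ij}\dif s .
\]
The integrand vanishes unless $s_1<r$ and $s_{i+1}<s_i+\theta$ for all $i$.

We argue by induction on $N$. Suppose that $(N-1)\theta<T-\theta$ and that $a=a'$ on $[0,(N-1)\theta)$. For $N=1$ the latter is no condition. Only configurations with $s_N>(N-1)\theta$ contribute to $\kappa_N-\kappa_N'$. Writing $s_i=(i-1)\theta+t_i$ and $t_0=r$, these are exactly the configurations with
\[
t_0>t_1>\dots>t_N>0 .
\]
For them, $|\Delta_{i-1}\cap\Delta_i|=t_{i-1}-t_i$, and there are no other overlaps. So the only contributing graph is the path $0,1,\dots,N$. Moreover, $s_i<(N-1)\theta$ for $i<N$.

For functions on $[0,\theta]$, let $\mathcal Vg(r)=\int_0^r(e^{r-t}-1)g(t)\dif t$, and put $a_i(t)=a((i-1)\theta+t)$. We have shown that
\[
0=\kappa_N-\kappa_N'=N!\;\mathcal V\Big(a_1\mathcal V\big(a_2\cdots a_{N-1}\mathcal V(a_N-a_N')\big)\Big).
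\]
The operator $\mathcal V$ is injective on $L^1(0,\theta)$, because $(\partial^2-\partial)\mathcal Vg=g$. The functions $a_1,\dots,a_{N-1}$ have no zeros. Hence $a_N=a_N'$ almost everywhere. Since $a$ and $a'$ are continuous on $[0,T-\theta]$, this completes the induction.
\end{proof}

\subsection{The rigidity theorem}

\begin{lem}\label{rest}
Under (H), $f=f'$ almost everywhere on $[0,T]$.
\end{lem}

\begin{proof}
Let $g=f-f'$, and suppose that $g=0$ almost everywhere on $[0,t_0]$, where $\theta\le t_0<T$. By Lemma \ref{first}, this holds for $t_0=\theta$. Put
\begin{gather*}
D=J_p-J_p',\qquad D^0=\int_{t_0}^Te^{-pr}g(r)\cE_r\dif r,\\
V=1+I_p,\qquad Y_\lambda=1+\lambda J_p+(1-\lambda)J'_p\quad(0\le\lambda\le1).
\end{gather*}
Since $a=a'$, formula \eqref{J} gives
\[
\|D\|_6\le Ce^{-pt_0},\qquad\|D-D^0\|_6\le Ce^{-p(t_0+\theta)},\qquad\|Y_\lambda-V\|_6\le Ce^{-p\theta}.
\]
By \eqref{mom}, $\|V^k\|_{3/2}$ and $\|Y_\lambda^k\|_{3/2}$ are bounded uniformly in $k\le p$. Also,
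\[
|Y_\lambda^{p-1}-V^{p-1}|\le p|Y_\lambda-V|\big(|Y_\lambda|^{p-2}+|V|^{p-2}\big).
\]
H\"older's inequality with exponents $6,6,3/2$ now gives
\[
0=\frac{M_p-M_p'}p=\int_0^1\mE[DY_\lambda^{p-1}]\dif\lambda=\mE[D^0V^{p-1}]+O\big(pe^{-p(t_0+\theta)}\big).
\]
The variable $V$ depends only on $W$ up to time $\theta$. By the martingale property and Girsanov's theorem,
\[
\mE[D^0V^{p-1}]=\hat g(p)\,\mE[\cE_\theta V^{p-1}]=\hat g(p)\,\mE[(1+I_{p-1})^{p-1}].
\]
The last factor is bounded below for large $p$ by Lemma \ref{prior}. So $\hat g(p)=O(pe^{-p(t_0+\theta)})$, and Lemma \ref{bm} shows that $g=0$ almost everywhere on $[0,(t_0+\theta)\wedge T]$. Finitely many steps finish the proof.
\end{proof}

We can now answer the first part of Problem (ID).

\begin{thm}\label{main}
Let Assumption 1 hold. There is a Borel set $\Omega^*\subset\Omega^0$ of probability one such that, for all admissible $\nu,\nu'$ and all $\omega,\omega'\in\Omega^*$, the following are equivalent.
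\begin{itemize}
\item[(i)] The snapshots $\mu(\nu,\omega)$ and $\mu(\nu',\omega')$ have the same moments.
\item[(ii)] Some gauge $P$ carries $\nu$ to $\nu'$, and $\omega'=\omega+h_P$.
\item[(iii)] For some gauge $P$, we have $x_{\nu',\omega'}=Px_{\nu,\omega}$ on $[0,T]$, $\mP^1$-almost surely.
\end{itemize}
In this case $x_{\nu',\omega'}(T)=x_{\nu,\omega}(T)$, $\mP^1$-almost surely. The implication from (ii) to (iii) holds for all $\omega,\omega'\in\Omega^0$.
\end{thm}

\begin{proof}
Assume (ii). Then $\Psi'=P\Psi/P(0)$, $S'=PS$, and $P(s)x(s-\theta)=(Px)(s-\theta)$. Hence $Px$ solves the primed equation \eqref{voc}, which proves (iii). Since $P(T)=1$, (iii) implies equality of the terminal states, and hence (i).

Assume (i), with $\Omega^*$ as in Lemma \ref{noise}. By Lemmas \ref{test}, \ref{chain} and \ref{rest}, the reduced data coincide. Put
\[
P(t)=\frac{\nu'(0)\Psi'(t)}{\nu(0)\Psi(t)},\qquad t\in[0,T].
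\]
The equality $c=c'$ gives $P(T)=1$, so $P$ is positive. The equality $a=a'$ gives $P(s+\theta)=P(s)$ on $[0,T-\theta]$. Thus $P$ extends to a gauge, with $\nu'(0)=P(0)\nu(0)$ and $\omega'=\omega+h_P$.

By \eqref{cmean}, $\bar y=\bar x/(\nu(0)\Psi)$ solves
\[
\bar y(t)=1+\int_0^te^{-s}f(s)\dif s+e^{-\theta}\int_0^{(t-\theta)^+}a(s)\bar y(s)\dif s ,
\]
so $\bar y=\bar y'$. Since $S/(\nu(0)\Psi)=e^{-s}f-\ddot F\bar y$, we obtain $S'=PS$ almost everywhere. Both sides are continuous on $[0,\theta)$ and on $[\theta,T]$, so (ii) follows.
\end{proof}

The condition on the source in Assumption 2 cannot be omitted.

\begin{exa}\label{rev}
Let $F$ and $\tilde F$ be constant, and let $\bar F=\ddot F=v=0$. Take $\nu=0$ on $[-\theta,0)$ and $\nu(0)=1$, so that $S=0$. With $X=\Psi L$, iteration of \eqref{voc} gives
\[
x(T)=X(T)\sum_{j\ge0}\tilde F^j\int\prod_{i=1}^j\frac{X(s_i)}{X(s_i+\theta)}\dif s ,
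\]
where the integral is over $s_1<\dots<s_j$ such that the intervals $[s_i,s_i+\theta]\subset[0,T]$ do not overlap. This expression is unchanged when both noises are reversed in time. Reversal preserves the law of $B^1$. Hence $\mu(\nu,\omega)=\mu(\nu,\omega')$ for $\omega'(t)=\omega(T)-\omega(T-t)$.

Almost surely $\omega'(\theta)\ne\omega(\theta)$, whereas $h_P(\theta)=0$ for every gauge. Since reversal also preserves $\mP^0$, removing a null set does not restore the implication from (i) to (ii).
\end{exa}

\section{Application to testing between initial paths}

We turn to the second part of Problem (ID).

\begin{thm}\label{dich}
Let Assumption 1 hold, and let $\nu,\nu'$ be admissible. If a gauge $P$ of class $H^1$ on $[0,\theta]$ carries $\nu$ to $\nu'$, then $\Pi_\nu$ and $\Pi_{\nu'}$ are equivalent, and
\begin{equation}\label{ent}
\int\log\frac{\mathrm d\Pi_{\nu'}}{\mathrm d\Pi_\nu}\dif\Pi_{\nu'}=\frac1{2K^2}\int_0^T\Big(\frac{\dot P(t)}{P(t)}\Big)^2\dif t .
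\end{equation}
In every other case they are mutually singular.
\end{thm}

\begin{proof}
By inner regularity, we may take $\Omega^*$ to be $\sigma$-compact. Continuous images of $\sigma$-compact sets are $\sigma$-compact, so all the image sets below are Borel.

If no gauge carries $\nu$ to $\nu'$, then $\mu(\nu,\Omega^*)$ and $\mu(\nu',\Omega^*)$ are disjoint by Theorem \ref{main}. These sets carry $\Pi_\nu$ and $\Pi_{\nu'}$, which are therefore singular. Otherwise, let $P$ be the unique gauge carrying $\nu$ to $\nu'$.

Suppose that $P\notin H^1$. By Lemma \ref{cm}, there is a $\sigma$-compact set $\Omega_1\subset\Omega^*$ of full measure with $\mP^0(\Omega_1+h_P)=0$. Choose a $\sigma$-compact set $\Omega_2\subset\Omega^*\setminus(\Omega_1+h_P)$ of full measure. By Theorem \ref{main}, $\mu(\nu,\Omega_1)$ and $\mu(\nu',\Omega_2)$ are disjoint, and singularity follows again.

Suppose that $P\in H^1$. We have $\mu(\nu',\omega)=\mu(\nu,\omega-h_P)$ for every $\omega$. Thus $\Pi_\nu$ and $\Pi_{\nu'}$ are the images, under the single map $\mu(\nu,\cdot)$, of $\mP^0$ and of its translate by $-h_P$. By Lemma \ref{cm}, these two measures are equivalent and have relative entropy $\frac12\int_0^T\dot h_P^2\dif t$. In particular, both are carried by $\Omega^*$.

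The only gauge carrying $\nu$ to itself is the constant $1$. By Theorem \ref{main}, $\mu(\nu,\cdot)$ is therefore injective on $\Omega^*$, and by $\sigma$-compactness its inverse is Borel. Such a map preserves equivalence and relative entropy.
\end{proof}

\section{Application to positive systems}

Let $\cN$ be the set of strictly positive functions in $H^1(-\theta,0)$, taken continuous on $[-\theta,0]$. In this section we add the following condition.

\medskip
\noindent{\bf Assumption 3.} $\tilde F>0$, $\bar F\ge0$ and $v\ge0$ on $[0,T]$.
\medskip

For $\nu\in\cN$, equation \eqref{mean} then gives $m>0$, and so $S>0$ on $[0,\theta)$. Every path in $\cN$ is therefore admissible. No sign is imposed on $F$ or $\ddot F$.

\begin{thm}\label{two}
Let Assumptions 1 and 3 hold, with $\bar F=v=0$. Let $t_T\in(-\theta,0]$ be congruent to $T$ modulo $\theta$. For $\nu,\nu'\in\cN$, the distributions $\Pi_\nu$ and $\Pi_{\nu'}$ are equivalent if
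\begin{equation}\label{inv2}
\frac{\nu(0)}{\nu(-\theta)}=\frac{\nu'(0)}{\nu'(-\theta)}\qquad\text{and}\qquad\nu(t_T)=\nu'(t_T),
\end{equation}
and they are mutually singular otherwise.
\end{thm}

\begin{proof}
Here $S=\tilde F\nu(\cdot-\theta)1_{[0,\theta)}$. So a gauge $P$ carries $\nu$ to $\nu'$ exactly when $P=\nu'/\nu$ on $[-\theta,0]$. This ratio belongs to $H^1$. It has a continuous $\theta$-periodic extension exactly when the first equality in \eqref{inv2} holds. The extension equals $1$ at $T$ exactly when the second holds. Now apply Theorem \ref{dich}.
\end{proof}

When \eqref{inv2} holds, replacing $T$ by $T+\theta$ increases the entropy \eqref{ent} by exactly
\[
\frac1{2K^2}\int_{-\theta}^0\Big|\frac{\mathrm d}{\mathrm dt}\log\frac{\nu'(t)}{\nu(t)}\Big|^2\dif t .
\]
Thus a single snapshot taken one delay later separates two such paths better, although never with certainty. An unconditional mean field or an input changes this.

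\begin{thm}\label{thr}
Let Assumptions 1 and 3 hold. Suppose that either $\bar F>0$ on $[0,T]$, or $\bar F=0$ and $v>0$ on $[0,T]$.
\begin{itemize}
\item[(a)] If $T\ge2\theta$, then $(\nu,\omega)\mapsto\mu(\nu,\omega)$ is injective on $\cN\times\Omega^*$. In particular, $\Pi_\nu$ and $\Pi_{\nu'}$ are mutually singular for all distinct $\nu,\nu'\in\cN$.
\item[(b)] If $T<2\theta$, then for every $\nu\in\cN$ there is an infinite-dimensional family of $\nu'\in\cN$ such that $\Pi_{\nu'}$ is equivalent to $\Pi_\nu$.
\end{itemize}
\end{thm}

\begin{proof}
In both cases $S>0$ on $[0,T]$.

(a) Let a gauge $P$ carry $\nu$ to $\nu'$. By Theorems \ref{main} and \ref{dich}, it suffices to prove that $P=1$ and $\nu=\nu'$. Put $\rho=P-1$ and $\delta=m'-m$. Equations \eqref{mean} and \eqref{source} give
\begin{gather}
\dot\delta=(F+\ddot F)\delta+\rho S+\tilde F\delta(\cdot-\theta)1_{[\theta,T]},\qquad\delta(0)=\rho(0)\nu(0),\label{d1}\\
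\rho S=\bar F\delta\quad\text{on }[\theta,T].\label{d2}
\end{gather}
If $\bar F=0$, then $\rho$ vanishes on the full period $[\theta,2\theta]$, so $\rho=0$.

If $\bar F>0$, put $X_1(t)=\delta(t)$ and $X_2(t)=\delta(t+\theta)$ for $t\in[0,\theta]$. By periodicity and \eqref{d2}, $\rho(t)=\bar F(t+\theta)X_2(t)/S(t+\theta)$. Hence
\begin{align*}
\dot X_1(t)&=(F+\ddot F)(t)X_1(t)+\frac{S(t)\bar F(t+\theta)}{S(t+\theta)}X_2(t),\\
\dot X_2(t)&=\tilde F(t+\theta)X_1(t)+(F+\bar F+\ddot F)(t+\theta)X_2(t).
\end{align*}
The off-diagonal coefficients are positive, and $X_1(0)$ and $X_2(0)$ are positive multiples of $\rho(0)$. If $\rho(0)\ne0$, then $X_2$ keeps its strict sign on $[0,\theta]$. The periodic function $\rho$ then has no zeros, contrary to $\rho(T)=0$. So $\rho(0)=0$, which gives $X_1=X_2=0$ and $\rho=0$.

In both cases, \eqref{d1} now yields $m=m'$ on $[0,T]$. Together with $S=S'$, this gives $\nu=\nu'$.

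(b) Let $\rho$ be smooth and $\theta$-periodic, with its restriction to $[0,\theta]$ compactly supported in $(T-\theta,\theta)$. Impose the single linear condition
\[
\int_0^\theta\exp\Big(-\int_0^t(F+\ddot F)\dif s\Big)\rho(t)S(t)\dif t=0 .
\]
Let $\delta$ solve $\dot\delta=(F+\ddot F)\delta+\rho S$ on $[0,T]$ with $\delta(0)=0$. Then $\rho$ and $\delta$ both vanish on $[0,T-\theta]\cup[\theta,T]$. Define
\[
\nu'(t-\theta)=\nu(t-\theta)+\frac{\rho(t)S(t)-\bar F(t)\delta(t)}{\tilde F(t)},\qquad t\in[0,\theta].
\]
If $\sup|\rho|$ is small, then $\nu'\in\cN$ and $P=1+\rho$ is a smooth gauge. Substitution in \eqref{mean} shows that $m'=m+\delta$ on $[0,T]$, and hence $S'=PS$. Also $\nu'(0)=\nu(0)=P(0)\nu(0)$. By Theorem \ref{dich}, $\Pi_{\nu'}$ is equivalent to $\Pi_\nu$. Distinct functions $\rho$ give distinct sources, and therefore distinct paths $\nu'$.
\end{proof}

\section{Appendix}

We record the known results used above.

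\subsection{Test functions and moments}

\begin{lem}[{\cite[Sections 1.3, 1.4 and 8.4]{Hor}, \cite[Chapter 1]{Lor}}]\label{appgev}
\leavevmode
\begin{itemize}
\item[(1)] The class $\cG$ contains nonnegative functions equal to $1$ near a given compact set and supported in a given neighbourhood of it. The derivative bounds defining $\cG$ are preserved, on compact sets, by multiplication by real analytic functions and by real analytic changes of variable.
\item[(2)] If $\phi\in C^\infty[0,1]$, then its Bernstein polynomials $\phi_n$ satisfy $\sup|\phi_n^{(k)}|\le\sup|\phi^{(k)}|$, and $\phi_n^{(k)}\to\phi^{(k)}$ uniformly on $[0,1]$, for every $k$.
\end{itemize}
\end{lem}

The next statement is the theorem on bounded moments \cite{Mik}. We recall its short classical proof.

\begin{lem}\label{bm}
Let $g\in L^1(0,T)$. If $\hat g(p)=O(e^{-bp})$ as $p\to\infty$ through the integers, then $g=0$ almost everywhere on $[0,b\wedge T]$.
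\end{lem}

\begin{proof}
For $t<b\wedge T$, dominated convergence gives
\[
\int_0^tg\dif s=\lim_{n\to\infty}\int_0^Tg(s)\big(1-\exp(-e^{n(t-s)})\big)\dif s=\lim_{n\to\infty}\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}e^{knt}\hat g(kn)=0 .\qedhere
\]
\end{proof}

\subsection{Stochastic integrals and Wiener measure}

\begin{lem}[{\cite{CK}, combined with Minkowski's inequality}]\label{bdg}
There is an absolute constant $C$ such that, for every complex progressively measurable $H$ and every $q\ge2$,
\[
\Big\|\int_0^\theta H\dif W\Big\|_q\le C\sqrt q\,\Big(\int_0^\theta\|H_s\|_q^2\dif s\Big)^{1/2}.
\]
\end{lem}

\begin{lem}\label{stable}
Let $B$ be a real Brownian motion. Let $H$ be a continuous complex process adapted to its filtration, with $\mE[\sup_{[0,\theta]}|H|^2]<\infty$. As $\tau\to\infty$, the process $X^\tau=\int_0^\cdot e^{-i\tau s}H_s\dif B_s$ converges stably in $C([0,\theta];\mathbb C)$ to $X=\int_0^\cdot H_s\dif\mathsf B_s$. Here $\mathsf B$ is a complex Brownian motion independent of $B$, with $\mE|\mathsf B_1|^2=1$. That is,
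\[
\mE[Y\,\Gamma(X^\tau)]\to\mE[Y\,\Gamma(X)]
\]
for every integrable functional $Y$ of $B$ and every bounded continuous $\Gamma$.
\end{lem}

\begin{proof}
We have $\langle X^\tau,\overline{X^\tau}\rangle=\int|H|^2\dif s$. The brackets $\langle X^\tau,X^\tau\rangle$ and $\langle X^\tau,B\rangle$ tend to $0$ by the Riemann--Lebesgue lemma. The stable limit theorem for martingales \cite[Theorem IX.7.3]{JS} applies.
\end{proof}

\begin{lem}[{Cameron--Martin; \cite[Section 2.4]{Bog}}]\label{cm}
Let $h\in\Omega^0$. If $h\in H^1(0,T)$, then the translate of $\mP^0$ by $h$ is equivalent to $\mP^0$, with relative entropy $\frac12\int_0^T\dot h^2\dif t$. Otherwise the two measures are mutually singular.
\end{lem}

\end{document}
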